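# The Sharp Exponent between Observational and Interventional Risk for Fully Observed Contractive Time Series with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal Prior-Data Fitted Network for time series is trained to output the conditional interventional distribution of its prior. Thumm et al. (2026a) proved that this distribution converges, without a rate. We determine how far it can lag behind the observational forecast. Consider any prior over fully observed temporal structural causal models with a common causal order, additive Gaussian noise of known variance, bounded offsets, and mechanisms that are jointly $\rho$-Lipschitz for some $\rho<1$. If the observational Bayes risk is at most $\eta$, then after $O(\log(1/\eta))$ further observations the interventional Bayes risk is at most $\eta^{\theta-o(1)}$, where
$$\theta=\min\Big\{1-\rho^2,\ \frac{2}{k+2}\Big\}.$$
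This holds for hard interventions with bounded values chosen at forecast time, when each remaining variable has at most $k$ intervened parents. The bound is uniform in the duration of the intervention and in the forecast horizon. Priors with at most two parameters show that $\theta$ is optimal for every $\rho$ and every $k\ge1$. In contrast, no positive exponent follows from a bound on the spectral radius alone.

## 1. Introduction

Forecasts of treatments, prices and policies are often needed for actions that differ from those taken in the recorded data. Prior-Data Fitted Networks (PFNs; Müller et al., 2022) approach this task by training on simulated systems. Thumm et al. (2026a) develop the approach for time series. Their ideal network outputs the conditional interventional distribution (CID) of a prior over temporal structural causal models (TSCMs), and they prove that the CID converges up to observational equivalence.

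Their prior has two safeguards. A spectral-radius clip is meant to make the dynamics contractive, and a positivity guard keeps intervention values near the observed range. Their theorem assumes that causal effects depend continuously on the observational law. It leaves open both rates and sustained interventions. We therefore ask: *If the dynamics are contractive and the intervention values are bounded, how much observational accuracy carries over to interventions?*

For linear autoregressions, the excess error grows by at most a constant factor (Vankadara et al., 2022). We show that for fully observed nonlinear systems with Gaussian noise and a known causal order, the worst case is a power law, and we find its exact exponent. The main step derives overlap from contraction: up to a lower-order factor, the interventional density is at most the $(1-\rho^2)$-th power of the observational density, however long the intervention lasts. Appendix A discusses related work.

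## 2. Methodology: Risks of a Temporal Causal Prior

**Temporal Causal Structures.** Fix $N$ variables and a maximal lag $L\ge1$. A *node* is a pair $v=(t,i)\in\mathbb Z\times\{1,\dots,N\}$, and nodes are ordered lexicographically. Fix a time-invariant graph $\mathcal G$ whose edges respect this order and have lag at most $L$. A TSCM $\psi=(f_1,\dots,f_N)$ generates
$$z_{t,i}=f_i(z_{t-L},\dots,z_{t-1},z_{t,1},\dots,z_{t,i-1})+\epsilon_{t,i},\qquad \epsilon_{t,i}\overset{\text{iid}}{\sim}\mathcal N(0,1).$$
Each $f_i$ depends only on parents in $\mathcal G$ and may ignore some of them. Taking $\mathcal G$ complete thus allows any unknown graph with the given order. A common noise variance other than one is removed by rescaling.

Write the system as $z=F(z)+\epsilon$, and let $\|\cdot\|$ be the $\ell^2$ norm over all nodes. For $\rho\in(0,1)$ and a fixed $B$, let $\Psi_\rho$ be the class of TSCMs with $|f_i(0)|\le B$ and
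$$\|F(z)-F(z')\|\le\rho\|z-z'\|\quad\text{whenever $z-z'$ has finite support.}\tag{1}$$
With one lag and no instantaneous edges, (1) is the usual Euclidean contraction. Each $\psi\in\Psi_\rho$ has a stationary solution (Lemma B.1). The data $\mathcal D_0^{T-1}=(z_0,\dots,z_{T-1})$, with $T\ge L$, come from this solution, and all variables are observed.

**Interventions.** A *plan* clamps a fixed, possibly infinite set $S$ of nodes with times $\ge T$ to values $a_v\in[-g,g]$. The bound $g$ is a deterministic version of the positivity guard. In an *open-loop* plan, the values are functions of $\mathcal D_0^{T-1}$. In a *feedback* plan, $a_v$ is any measurable function of the trajectory observed before $v$. A plan has *width* $k\ge1$ if every unclamped node has at most $k$ clamped parents in $\mathcal G$. A single intervention has width one. Clamping one variable forever has width $L+1$ or less.

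**Risks.** Draw $\psi$ from a prior and write $\mathcal D=\mathcal D_0^{T-1}$. The CID is
$$p(\cdot\mid do(a),\mathcal D)=\int p(\cdot\mid do(a),\mathcal D,\psi)\,p(d\psi\mid\mathcal D).$$
We compare the Bayes risks
$$\mathcal R_{\rm obs}(T)=\mathbb E\,\mathrm{KL}\big(p(z_T\mid\mathcal D,\psi)\,\|\,p(z_T\mid\mathcal D)\big),$$
$$\mathcal R_{\rm int}(T,h)=\mathbb E\,\mathrm{KL}\big(p(z_{T+h}\mid do(a),\mathcal D,\psi)\,\|\,p(z_{T+h}\mid do(a),\mathcal D)\big).$$
The posterior mixture minimizes expected KL divergence among all forecasts based on $\mathcal D$. These risks are therefore the smallest excess log-losses, relative to knowing $\psi$, that an observational and a causal PFN can reach. Let $\mathcal R^y_{\rm int}$ be the risk for a single outcome coordinate $y$. By data processing, $\mathcal R^y_{\rm int}\le\mathcal R_{\rm int}$.

## 3. A Rate for the Conditional Interventional Distribution

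In this section and in Appendix B, the positive constants $C,c$ depend only on $N,L,\rho,B,g$ and may change from line to line. Set
$$\theta=\min\Big\{1-\rho^2,\frac2{k+2}\Big\},\qquad \omega(\eta)=\eta^{\theta}\exp\Big(C\sqrt{\log(1/\eta)}\Big).$$

**Theorem 3.1.** *Take any prior on $\Psi_\rho$. Suppose that $\mathcal R_{\rm obs}(n)\le\eta$ for some $n\ge L$ and $\eta\in(0,1/2]$, and let $T\ge n+C\log(1/\eta)$. Then every open-loop plan of width $k$ satisfies*
$$\sup_{h\ge0}\mathcal R_{\rm int}(T,h)\le\omega(\eta).$$
*For every feedback plan of width $k$, the Bayes risk for the whole path $(z_T,\dots,z_{T+h})$ is at most $(h+1)\,\omega(\eta)$.*

For example, if $\mathcal R_{\rm obs}(T)=O(\log T/T)$, then taking $n=\lfloor T/2\rfloor$ gives
$$\sup_{h\ge0}\mathcal R_{\rm int}(T,h)\le T^{-\theta}e^{O(\sqrt{\log T})}.\tag{2}$$

The proof rests on an inequality for a single TSCM. Let $W=W_t$ be the *window* of the $d=N(L+1)$ nodes with times $t-L,\dots,t$.

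**Theorem 3.2 (Contraction implies overlap).** *Let $\psi\in\Psi_\rho$, and let $p$ be the stationary density of $z_W$. Clamp any fixed set $S$ of nodes with times $\ge T$, each to a value in $[-g,g]$ that is a measurable function of the earlier nodes. Let $U=W\setminus S$, and let $q$ be the density of $z_U$ under this intervention. Then*
$$q(w_U)\le p(w)^{1-\rho^2}\,e^{C(1+|w|)}$$
*for all $w\in\mathbb R^d$ whose coordinates in $W\cap S$ lie in $[-g-1,g+1]$.*

The idea is that the unclamped system can imitate a clamp by spending noise to cancel the drift at the clamped nodes. Contraction limits this extra noise energy to $\rho^2/(1-\rho^2)$ times the energy already spent, whatever the size of $S$. The power is optimal: for $z_t=\rho z_{t-1}+\epsilon_t$ and $do(z_T=0)$, we have $q(x)\propto e^{-(1-\rho^2)x^2/2}$ and $p(x,0)\propto e^{-x^2/2}$.

We also obtain a quantitative counterpart, averaged over histories, of the continuity that Thumm et al. (2026a, Theorem D.1, Assumption 6) assume.

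**Corollary 3.3.** *Let $\psi,\psi'\in\Psi_\rho$ satisfy $\mathbb E_\psi\mathrm{KL}\big(p(z_T\mid\mathcal D,\psi)\,\|\,p(z_T\mid\mathcal D,\psi')\big)\le\eta$ for some $\eta\in(0,1/2]$. Then, for every open-loop plan of width $k$ and every $h\ge0$,*
$$\mathbb E_\psi\mathrm{KL}\big(p(z_{T+h}\mid do(a),\mathcal D,\psi)\,\|\,p(z_{T+h}\mid do(a),\mathcal D,\psi')\big)\le\omega(\eta).$$

All three results are proved in Appendix B.

## 4. Lower Bounds

### 4.1. Three Priors

Let $\chi(u)=\min\{1,\max\{u,0\}\}$ be the bounded ramp activation, and let the threshold $b$ have density $(1+b)^{-2}$ on $[0,\infty)$. All three priors have $L=1$.

**(a) A persistent treatment.** Draw $\beta$ uniformly from $(0,\rho)$, independently of $b$, and put $\lambda=(\rho-\beta)/2$. Let
$$a_t=\beta a_{t-1}+\epsilon^a_t,\qquad y_t=\lambda\,\chi(a_{t-1}-\beta a_t-b)+\epsilon^y_t.$$
The Lipschitz constant of $F$ is at most $\beta+\lambda(1+\beta)\le\rho$. The intervention is $do(a_T=-g)$, for a fixed $g\ge0$.

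**(b) Several treatments.** Draw $\delta\in(0,1)$ with density $1/(\delta\log^2(e/\delta))$. Let
$$\mathbf a_t=\boldsymbol\epsilon^a_t\in\mathbb R^k,\qquad y_t=\rho\,(\delta-|\mathbf a_t|)_++\epsilon^y_t.$$
Again (1) holds. The intervention is $do(\mathbf a_T=0)$, which has width $k$.

**(c) Spectral radius zero.** Fix $\gamma>0$ and consider the back-door model
$$x_t=\epsilon^x_t,\qquad a_t=\gamma x_{t-1}+\epsilon^a_t,\qquad y_t=\chi\Big(\frac{(1+\gamma^2)x_{t-1}-\gamma a_t}{\sqrt{1+\gamma^2}}-b\Big)+\epsilon^y_t.$$
It does not satisfy (1). However, every edge points strictly forward in the order $x,a,y$, so the reduced-form companion matrix is nilpotent. The intervention is $do(a_T=0)$.

**Theorem 4.1.** *Each of these priors has $\mathcal R_{\rm obs}(T)=O(\log T/T)$. For some $c>0$ depending on the example, and all large $T$,*
$$\mathcal R^y_{\rm int}(T,0)\ \ge\ c\cdot\begin{cases}(\log T)^{-8}\;T^{-(1-\rho^2)}\exp\big(\rho(1-\rho^2)\,g\sqrt{2\log T}\big)&\text{in (a)},\\[2pt] (\log T)^{-2}\;T^{-2/(k+2)}&\text{in (b)},\\[2pt] (\log T)^{-5}\;T^{-1/(1+\gamma^2)}&\text{in (c)}.\end{cases}$$

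The proof is in Appendix C. Since these are Bayes risks, the bounds apply to every architecture and every training budget.

### 4.2. Consequences

**The exponent is exact.** Priors (a) and (b) show that $\theta$ cannot be increased in Theorem 3.1, for any $\rho$ and $k$. For a single intervention, the exponent is $2/3$ up to $\rho=1/\sqrt3$ and $1-\rho^2$ beyond it. When $\rho\ge1/\sqrt3$ and $g>0$, combining (2) with Theorem 4.1 gives
$$\mathcal R_{\rm int}(T,0)=T^{-(1-\rho^2)}e^{\Theta(\sqrt{\log T})}$$
for prior (a). So the second factor of $\omega$ is also needed.

**The positivity guard does not restore the observational rate.** With $g=0$, all three examples set the treatment to its stationary mean. Prior (a) has spectral radius below $\rho$. At the two clip levels of Thumm et al. (2026a), $0.95$ and $0.70$, its exponents are $0.0975$ and $0.51$.

**A spectral-radius clip gives no uniform exponent.** Prior (c) passes every such clip, and the exponent in its lower bound tends to zero as $\gamma$ grows. It equals $1/10$ at $\gamma=3$.

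## 5. Conclusion

For fully observed contractive TSCMs with Gaussian noise and a known order, the worst-case interventional risk under bounded plans is the observational risk raised to the power $\min\{1-\rho^2,2/(k+2)\}$, up to a subpolynomial factor. An intervention at one time step already attains this exponent. A longer intervention affects it only through $k$.

**Limitations and outlook.** Hidden confounders, including the front-door setting, are not covered. Our risks average over the prior and the recent history, whereas the theorem of Thumm et al. (2026a) fixes the true model and that history, so neither result contains the other. Our lower bounds use purpose-built priors with linear treatment mechanisms, and they make no claim about the particular sampler in their experiments. We have not tracked the constants, which may be large. It remains open whether the exponent survives an unknown causal order.

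## References

- Altschuler, J. and Chewi, S. (2023). Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520.
- Balik, M. Y., Marttinen, P. and Lähdesmäki, H. (2026). Multivariate time series causal foundation model with in-context learning. arXiv:2612.05159.
- Freidlin, M. and Wentzell, A. (1984). *Random Perturbations of Dynamical Systems.* Springer.
- Gao, Y. et al. (2026). CIDER-FM: Foundation models for causal inference from diverse experimental regimes. arXiv:2609.39523.
- Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. arXiv:1909.05850.
- Kpotufe, S. and Martinet, G. (2021). Marginal singularity and the benefits of labels in covariate-shift. *Annals of Statistics.*
- Liu, Q., Li, L., Tang, Z. and Zhou, D. (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. arXiv:1810.12429.
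- Mehrabi, M. and Wager, S. (2024). Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.
- Melnychuk, V. et al. (2026). Frequentist consistency of prior-data fitted networks for causal inference. arXiv:2603.12037.
- Müller, S. et al. (2022). Transformers can do Bayesian inference. *ICLR.*
- Robertson, J. et al. (2025). Do-PFN: In-context learning for causal effect estimation. *NeurIPS.*
- Thumm, D., Reuter, A., Robertson, J., Hoo, S. B., Weller, A., Hutter, F., Chen, Y. and Schölkopf, B. (2026a). Causal foundation models for time series based on prior-data fitted networks. *ICML Workshop on Foundation Models for Structured Data.*
- Thumm, D., Anthony, B. T. and Chen, Y. (2026b). DoTime: A synthetic benchmark generator for interventional and counterfactual time series. arXiv:2607.27263.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation.* Springer.
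- Vankadara, L. C. et al. (2022). Causal forecasting: Generalization bounds for autoregressive models. arXiv:2111.09831.
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics.*
- Zames, G. (1966). On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Transactions on Automatic Control.*
- Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.

## A. Related Work

### A.1. Causal forecasting and Causal Foundation Models

The closest earlier comparison of the two risks is that of Vankadara et al. (2022). For linear autoregressions, they bound the gap between causal and statistical error by the excess statistical error times a factor involving a condition number. Theorem 4.1 shows that a linear relation between the two Bayes risks can fail once the model contains a single ramp unit.

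Robertson et al. (2025) and Melnychuk et al. (2026) study the consistency of causal PFNs for i.i.d. data. Gao et al. (2026) analyse the error of the CID under Bernstein–von Mises regularity. In time series, Thumm et al. (2026b) add intervention windows to the generator and restate the convergence theorem, and Balik et al. (2026) train a PFN on multi-step treatment plans.

### A.2. Overlap and covariate shift

Comparing marginal state densities to avoid dependence on the horizon is the approach of Liu et al. (2018). Kallus and Uehara (2022) assume that the ratio of these densities is bounded. Mehrabi and Wager (2024) weaken this to a tail bound, keeping finitely many actions and overlap between policies. Our point interventions are singular with respect to the observational policy, and Theorem 3.2 derives the density comparison from the dynamics.

In covariate shift, rates are expressed through a given transfer index of the source and target distributions (Kpotufe and Martinet, 2021; Zamolodtchikov, 2026). The latter's source-only exponent is, like $\theta$, the minimum of a tail term and a smoothness term. Hiding an alternative where the source has no data, as in Lemma C.2, is a standard device of that literature.

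### A.3. Proof techniques

The cost $J$ below is a discrete analogue of the quasi-potential of Freidlin and Wentzell (1984). Our energy estimate is a small-gain argument in the spirit of Zames (1966). Gaussian shifts, and coupling followed by a one-step KL bound, are familiar from work on Harnack inequalities (see Altschuler and Chewi, 2023). Lemma C.1 is the covering argument of Yang and Barron (1999). The Hellinger estimates and two-point bounds are standard. To our knowledge, Theorem 3.2 and the resulting sharp, horizon-uniform exponent are new.

## B. Proofs of the Upper Bounds

### B.1. Solving the system

Put $r=\rho^{1/(2L)}$ and $\|z\|_t^2=\sum_{s\le t}r^{2(t-s)}|z_s|^2$. We work with arrays for which these norms are finite. Note that $|z_s|\le C\|z\|_t$ for $t-2L\le s\le t$, and that
$$\mathbb E\exp(\|\epsilon\|_t^2/4)=\prod_{j\ge0}(1-r^{2j}/2)^{-N/2}\le C.\tag{3}$$

**Lemma B.1.** *For $\psi\in\Psi_\rho$ we have $\|F(z)-F(z')\|_t\le\sqrt\rho\,\|z-z'\|_t$. For every set of nodes $S$ and every input array $e$, the equation $z=\mathbf 1_{S^c}F(z)+e$ has a unique solution $Z^S(e)$, and*
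$$\|Z^S(e)-Z^S(e')\|_t\le C\|e-e'\|_t,\qquad\|Z^S(e)\|_t\le C(1+\|e\|_t).$$

*Proof.* By (1) and the finite lag, for each $u\le t$,
$$\sum_{s=u}^t|F(z)_s-F(z')_s|^2\le\rho^2\sum_{s=u-L}^t|z_s-z'_s|^2.$$
Multiply by $(1-r^2)r^{2(t-u)}$ and sum over $u\le t$. The left side becomes $\|F(z)-F(z')\|_t^2$. The right side is at most $\rho^2r^{-2L}\|z-z'\|_t^2=\rho\|z-z'\|_t^2$. Since $\|F(0)\|_t\le C$, the remaining claims follow from Banach's fixed-point theorem on arrays indexed by times $\le t$. By uniqueness, the solutions for different $t$ agree. ∎

Write $Z=Z^\emptyset$. The stationary trajectory is $Z(\epsilon)$. The intervened trajectory is $Z^S(\mathbf 1_{S^c}\epsilon+a)$, where $a$ is extended by zero outside $S$.

### B.2. Proof of Theorem 3.2

Shift time so that $t=0$, and restrict all arrays to times $\le0$. For an input $e$ supported before the window, let $\xi(e,w)\in\mathbb R^d$ be the input on $W$ that steers the unclamped system to $z_W=w$. That is, $\xi(e,w)=w-F(z)_W$, where $z$ equals $Z(e)$ before the window and $w$ on it. By Lemma B.1,
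$$|\xi(e,w)-\xi(e',w')|\le C\|e-e'\|_0+2|w-w'|,\qquad|\xi(0,0)|\le C.\tag{4}$$
Define the cost of reaching $w$ by
$$J(w)=\inf_e\big(\|e\|^2+|\xi(e,w)|^2\big)^{1/2},$$
where $e$ ranges over finitely supported inputs before the window. Equivalently, $J(w)$ is the infimum of $\|\tilde e\|$ over finitely supported $\tilde e$ with $Z(\tilde e)_W=w$. By (4), $J$ is $2$-Lipschitz and $J(w)\le C(1+|w|)$.

**Step 1: A lower bound on $p$.** Let $\epsilon^-$ be the noise before the window. Then
$$p(w)=(2\pi)^{-d/2}\,\mathbb E\,e^{-|\xi(\epsilon^-,w)|^2/2}.$$
Shifting $\epsilon^-$ by a finitely supported $e$ gives
$$p(w)=(2\pi)^{-d/2}\,\mathbb E\exp\Big(-\tfrac12|\xi(\epsilon^-+e,w)|^2-\langle\epsilon^-,e\rangle-\tfrac12\|e\|^2\Big).$$
By (4), $|\xi(\epsilon^-+e,w)|\le|\xi(e,w)|+C\|\epsilon\|_0$. Apply Jensen's inequality and let $e$ approach the infimum. We obtain
$$\log p(w)\ge-\tfrac12J(w)^2-C(1+J(w)).\tag{5}$$

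**Step 2: Imitating the clamp.** Let $z=Z^S(e+e^{\rm far}+a)$. Here $e$ and $e^{\rm far}$ vanish on $S$, $e$ has finite support, and $a$ is supported on $S$ with entries in $[-g,g]$. We claim that if $w$ is as in the theorem and $z_U=w_U$, then
$$\sqrt{1-\rho^2}\,J(w)\le\|e\|+C_1(1+\|e^{\rm far}\|_0),\tag{6}$$
where $C_1$ depends only on $N,L,\rho,B,g$.

Put $z^0=Z^S(0)$, $z^1=Z^S(e)$ and $\varphi=F(z^1)-F(z^0)$. Both $z^1-z^0$ and $\varphi$ vanish before the support of $e$ begins, so they have finite support. Moreover, $z^1-z^0=\mathbf 1_{S^c}\varphi+e$. Using (1) and the inequality $\|x+y\|^2\le\|x\|^2/\rho^2+\|y\|^2/(1-\rho^2)$, we get
$$\|\mathbf 1_S\varphi\|^2+\|\mathbf 1_{S^c}\varphi\|^2\le\rho^2\|\mathbf 1_{S^c}\varphi+e\|^2\le\|\mathbf 1_{S^c}\varphi\|^2+\frac{\rho^2}{1-\rho^2}\|e\|^2.$$
Hence $\tilde e=e-\mathbf 1_S\varphi$ satisfies
$$\|\tilde e\|^2=\|e\|^2+\|\mathbf 1_S\varphi\|^2\le\frac{\|e\|^2}{1-\rho^2}.$$

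Checking the equations on $S$ and off $S$ shows that $z^1=Z(\tilde e-\mathbf 1_SF(z^0))$. Since $\|F(z^0)\|_0\le C$, Lemma B.1 gives $\|Z(\tilde e)-z^1\|_0\le C$. It also gives $\|z^1-z\|_0\le C(1+\|e^{\rm far}\|_0)$. Finally $|z_W-w|\le C$, because these vectors differ only in bounded clamped coordinates. Therefore
$$|Z(\tilde e)_W-w|\le C(1+\|e^{\rm far}\|_0).$$
As $J(Z(\tilde e)_W)\le\|\tilde e\|$ and $J$ is $2$-Lipschitz, (6) follows.

**Step 3: An upper bound on $q$.** Given $\epsilon^-$, continue the intervened path through the window. Assign $w_v$ at each $v\in U$, and at each clamped node assign the value prescribed along this path. Let $\zeta_v=w_v-F_v(\text{path})$ for $v\in U$. Each unclamped node is conditionally Gaussian given the earlier nodes, so
$$q(w_U)=(2\pi)^{-|U|/2}\,\mathbb E\,e^{-|\zeta|^2/2}\le1.\tag{7}$$

Set
$$x=\big(\sqrt{1-\rho^2}\,J(w)-2C_1\big)_+,\qquad m=L+\Big\lceil\frac{\log(2+2x)}{\log(1/r)}\Big\rceil.$$
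We apply Step 2 to each realization of this path. Let $e^{\rm far}$ be the noise at unclamped nodes before time $-m$. Let $e$ consist of $\zeta$ and the noise at unclamped nodes with times $-m,\dots,-L-1$. Then $\|e\|^2=|\zeta|^2+X$, where $X$ is chi-squared with at most $Nm$ degrees of freedom.

Since $\|e^{\rm far}\|_0\le r^m\|\epsilon\|_{-m}$ and $r^{-m}\ge2+2x$, (3) gives
$$\mathbb P(\|e^{\rm far}\|_0>1)\le Ce^{-(1+x)^2}.$$
Outside this event, (6) gives $|\zeta|^2\ge x^2-X$. With $\alpha=1-1/(2+x)$, and using $|\zeta|^2\ge\alpha|\zeta|^2$, we find
$$q(w_U)\le Ce^{-(1+x)^2}+e^{-\alpha x^2/2}\,\mathbb Ee^{\alpha X/2}\le Ce^{-(1+x)^2}+e^{-x^2/2+x/2}(2+x)^{Nm/2}.$$
Now $m\log(2+x)\le C(1+x)$ and $x^2\ge(1-\rho^2)J(w)^2-4C_1J(w)$. Thus
$$\log q(w_U)\le-\tfrac12(1-\rho^2)J(w)^2+C(1+J(w)).$$
Together with (5) and $J(w)\le C(1+|w|)$, this proves the theorem. ∎

### B.3. From overlap to forecasts

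For $\psi,\psi'\in\Psi_\rho$, regard $\Delta_i=f_i-f'_i$ as a function of the window. It is $2$-Lipschitz, and $|\Delta_i(w)|\le2B+2|w|$. With $p$ the stationary window density of $\psi$, let
$$\kappa_i=\int\min\{\Delta_i(w)^2,1\}\,p(w)\,dw.$$

**Lemma B.2.** *Let $z$ follow $\psi$ under an intervention as in Theorem 3.2. Suppose that $(t,i)$ is unclamped and has at most $k$ clamped parents. Then, for every $R\ge1$,*
$$\mathbb E\,\Delta_i(z_{W_t})^2\le e^{CR}\kappa_i^{\theta}+Ce^{-cR^2}.$$

*Proof.* Let $M(w_U)$ be the maximum of $\min\{|\Delta_i|,1\}$ as the clamped coordinates range over $[-g,g]$. The function $\Delta_i$ depends on at most $k$ of these coordinates. In those coordinates, $\min\{|\Delta_i|,1\}\ge M/2$ on a ball of radius $M/4$ around a maximizer. Therefore
$$\int_{[-g-1,g+1]^{W\cap S}}\min\{\Delta_i^2,1\}\,dw_{W\cap S}\ge cM^{k+2}\ge cM^{2/\theta},$$
where we used $M\le1$ and $\theta\le2/(k+2)$.

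On this box, and for $|w_U|\le R$, Theorem 3.2 gives
$$p(w)\ge e^{-CR}q(w_U)^{1/(1-\rho^2)}\ge e^{-CR}q(w_U)^{1/\theta},$$
where we used (7) and $\theta\le1-\rho^2$. Hence $\int_{|w_U|\le R}(M^2q)^{1/\theta}\le e^{CR}\kappa_i$. The ball $\{|w_U|\le R\}$ has volume at most $e^{CR}$, so Hölder's inequality yields
$$\int_{|w_U|\le R}M^2q\le e^{CR}\kappa_i^\theta.$$
On the event $|z_U|\le R$ we have $\Delta_i(z_W)^2\le CR^2M(z_U)^2$, which gives the first term. The complementary event contributes at most $Ce^{-cR^2}$, by $|z_W|\le C(1+\|\epsilon\|_t)$ and (3). ∎

**Lemma B.3.** *Fix $\psi,\psi'\in\Psi_\rho$, the data $\mathcal D$, an open-loop plan and a time $\tau\ge T$. Let $z$ be the intervened trajectory under $\psi$, and let $V$ be the set of unclamped nodes with times $T,\dots,\tau$. Then*
$$\mathrm{KL}\big(p(z_\tau\mid do(a),\mathcal D,\psi)\,\|\,p(z_\tau\mid do(a),\mathcal D,\psi')\big)\le C\sum_{(t,i)\in V}r^{2(\tau-t)}\,\mathbb E\big[\Delta_i(z_{W_t})^2\mid\mathcal D\big].$$

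*Proof.* Let $z'$ equal $z$ before time $T$ and then follow $\psi'$, with the same noise and clamp values. Up to time $\tau$ we have $z-z'=\mathbf 1_V(F(z)-F'(z'))$. Lemma B.1 for $F'$ gives
$$(1-\sqrt\rho)\,\|z-z'\|_\tau\le\|\mathbf 1_V(F(z)-F'(z))\|_\tau.$$
The conditional second moment of the right side is the sum in the statement.

Now condition also on the noise before time $\tau$. The two laws at time $\tau$ are compositions of unit-variance Gaussian kernels and identical point masses. By the chain rule, their divergence is at most the conditional expectation of
$$\sum_{i:(\tau,i)\in V}\Delta_i(z_{W_\tau})^2+C\|z-z'\|_\tau^2.$$
Joint convexity of the KL divergence completes the proof. ∎

*Proof of Corollary 3.3.* By the chain rule, the hypothesis says that $\frac12\sum_i\int\Delta_i^2\,p\le\eta$. Thus $\kappa_i\le2\eta$. Apply Lemma B.2 with $R=C\sqrt{\log(1/\eta)}$, and then Lemma B.3. ∎

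### B.4. Proof of Theorem 3.1

First note that $\mathcal R_{\rm obs}(s+1)\le\mathcal R_{\rm obs}(s)$ for $s\ge L$. Indeed, by stationarity, the Bayes forecast of $z_{s+1}$ that discards $z_0$ has risk $\mathcal R_{\rm obs}(s)$.

Using fresh randomness, draw $\psi'$ from the posterior given $\mathcal D_0^{n-1}$. Running $\psi'$ forward from $\mathcal D_0^{T-1}$ is a randomized forecast based on the data, so its risk bounds the Bayes risk from above. We estimate this risk for $T\ge n+m$, where
$$m=\Big\lceil\frac{\log(1/\eta)}{2\log(1/r)}\Big\rceil.$$

**Step 1: The draw fits the observational future.** Let $P_\psi$ be the law of $(z_n,\dots,z_{n+m})$ given $\psi$ and $\mathcal D_0^{n-1}$, without intervention. Let $\bar P$ be its posterior mixture. The chain rule gives
$$\mathbb E\,\mathrm{KL}(P_\psi\|\bar P)=\sum_{s=n}^{n+m}\mathcal R_{\rm obs}(s)\le(m+1)\eta.$$
Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and recall that $H^2\le\mathrm{KL}$. The pairs $(\mathcal D_0^{n-1},\psi)$ and $(\mathcal D_0^{n-1},\psi')$ have the same law. The triangle inequality therefore gives $\mathbb EH^2(P_\psi,P_{\psi'})\le4(m+1)\eta$.

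Let $\mu,\mu'$ be the laws under $P_\psi,P_{\psi'}$ of the nodes preceding $(n+m,i)$. Let $\Gamma,\Gamma'$ be the Gaussian kernels of that node. By data processing,
$$H(\mu\otimes\Gamma,\mu\otimes\Gamma')\le H(\mu\otimes\Gamma,\mu'\otimes\Gamma')+H(\mu',\mu)\le2H(P_\psi,P_{\psi'}).$$
Also,
$$H^2(\mathcal N(u,1),\mathcal N(u',1))=2\big(1-e^{-(u-u')^2/8}\big)\ge c\min\{(u-u')^2,1\}.\tag{8}$$
So the observational trajectory satisfies $\mathbb E\min\{\Delta_i(z_{W_{n+m}})^2,1\}\le C(m+1)\eta$.

**Step 2: Decoupling the draw from the trajectory.** Let $\epsilon^*$ equal $\epsilon$ from time $n$ on, and let it be a fresh copy before time $n$. It is independent of $\mathcal F=\sigma(\psi,\psi',(\epsilon_s)_{s<n})$, and
$$\mathbb E\|\epsilon-\epsilon^*\|_t^2\le Cr^{2m}\le C\eta\qquad\text{for }t\ge n+m.\tag{9}$$
Given $\mathcal F$, each window of $Z(\epsilon^*)$ has density $p$. The function $\min\{|\Delta_i|,1\}$ is $2$-Lipschitz. Step 1, Lemma B.1 and (9) therefore give
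$$\mathbb E\kappa_i\le C\eta\log(1/\eta).$$

**Step 3: Passing to the intervention.** Now let $z=Z^S(\mathbf 1_{S^c}\epsilon+a)$ be the trajectory under an open-loop or feedback plan. Let $z^*=Z^S(\mathbf 1_{S^c}\epsilon^*+a)$, with the same realized values $a$.

Given $\mathcal F$, each $a_v$ is a function of the noise at unclamped nodes $u<v$ with times $\ge n$. At these nodes $\epsilon_u=z^*_u-F_u(z^*)$. Hence, given $\mathcal F$, each $a_v$ is a function of the earlier nodes of $z^*$. Since $\Delta_i$ is $\mathcal F$-measurable, Lemma B.2 applies to $z^*$ conditionally on $\mathcal F$.

Average using Jensen's inequality, and return from $z^*$ to $z$ using Lemma B.1 and (9). For each unclamped node $(t,i)$ with $t\ge T$, this gives
$$\mathbb E\,\Delta_i(z_{W_t})^2\le2e^{CR}(\mathbb E\kappa_i)^\theta+Ce^{-cR^2}+C\eta.$$
Taking $R$ to be a large constant multiple of $\sqrt{\log(1/\eta)}$ bounds the right side by $\omega(\eta)$.

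**Step 4: The forecast.** For an open-loop plan, apply Lemma B.3. Its weights sum to at most $N/(1-r^2)$ for every horizon. For a feedback plan, the clamped nodes have the same kernels under $\psi$ and $\psi'$. By the chain rule, the expected divergence between the two path laws is $\frac12\sum\mathbb E\,\Delta_i(z_{W_t})^2$, summed over at most $N(h+1)$ unclamped nodes. Enlarging the constant in $\omega$ proves both claims. ∎

## C. Proof of the Lower Bounds

Here constants may depend on the example. Throughout, $T$ is large, $\ell=\log T$ and $b_T=\sqrt{2\ell}$.

**Lemma C.1.** *Priors (a), (b) and (c) satisfy $\mathcal R_{\rm obs}(T)=O(\ell/T)$.*

*Proof.* Place a grid of mesh $1/T$ on the ranges of $\beta$ and $\delta$, and on $b\in[0,T]$. This gives $K=O(T^3)$ models. For every $\psi$, some grid model has mechanisms within $C(1+|w|)/T$ of those of $\psi$. For $b>T$ this follows from $0\le\chi(u-T)-\chi(u-b)\le|u|/T$.

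Second moments are bounded uniformly in $\psi$. Hence the uniform mixture of the grid models forecasts $(z_1,\dots,z_T)$ from $z_0$ with expected divergence at most $\log K+C$. The Bayes risk for this task is $\sum_{s=1}^T\mathcal R_{\rm obs}(s)$. The monotonicity shown in Appendix B.4 uses only stationarity and the Markov property, so this sum is at least $T\,\mathcal R_{\rm obs}(T)$. ∎

By $H^2\le\mathrm{KL}$, the triangle inequality and (8), every distribution $Q$ satisfies
$$\mathrm{KL}(\mathcal N(u,1)\|Q)+\mathrm{KL}(\mathcal N(u',1)\|Q)\ge c\min\{(u-u')^2,1\}.\tag{10}$$

**Lemma C.2.** *Let $y_t=\lambda\chi(u_t-b)+\epsilon^y_t$, with $\lambda\in(0,1]$ fixed and $b$ as in Section 4.1. Suppose that the other variables depend on neither $b$ nor $y$, and that each $u_t$ is a standard Gaussian function of them. Suppose that the intervention replaces $u_T$ by $u^*$, a function of their observed values that is independent of $(u_t)_{0\le t<T}$. Then every forecast of $y_T$ has risk at least*
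$$c\,\lambda^2\ell^{-4}\;\mathbb P\big(u^*-b_T\in[2/\ell,3/\ell]\big),$$
*where $c$ is an absolute constant.*

*Proof.* Let $E$ be the event that $u^*-b_T\in[2/\ell,3/\ell]$ and that $u_t\le b_T$ for all $0\le t<T$. It is independent of $b$. Since $\mathbb P(u_t>b_T)\le\frac12e^{-b_T^2/2}=1/(2T)$, a union bound and independence give
$$\mathbb P(E)\ge\tfrac12\,\mathbb P\big(u^*-b_T\in[2/\ell,3/\ell]\big).$$

Fix the noise before time $T$ so that $E$ occurs. All thresholds $b\ge b_T$ then produce the same data, and hence the same forecast. Pair each $b\in[b_T,b_T+1/\ell]$ with $b+3/\ell$. Under the first threshold, the intervened $y_T$ is Gaussian with unit variance and mean at least $\lambda/\ell$. Under the second, it is standard Gaussian. By (10), the two divergences sum to at least $c\lambda^2/\ell^2$. The two threshold intervals are disjoint, have length $1/\ell$, and carry prior density at least $c/\ell$. Integrating proves the claim. ∎

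*Proof of Theorem 4.1.* The observational bounds are Lemma C.1.

**Prior (a).** Condition on $\beta$. The treatment is a stationary Gaussian autoregression with $\mathrm{Cov}(a_s,a_t)=\beta^{|s-t|}/(1-\beta^2)$. Thus $u_t=a_{t-1}-\beta a_t$ has variance one and is uncorrelated with $a_s$ for all $s\ge t$. It follows that
$$u^*=a_{T-1}+\beta g\sim\mathcal N\big(\beta g,\ 1/(1-\beta^2)\big)$$
is independent of $(u_t)_{0\le t<T}$, so Lemma C.2 applies.

Restrict to $\beta\in[\rho-2/\ell,\rho-1/\ell]$. This set has prior probability at least $1/\ell$, and on it $\lambda\ge1/(2\ell)$. Uniformly on this set,
$$\mathbb P\big(u^*-b_T\in[2/\ell,3/\ell]\big)\ge\frac c\ell\exp\Big(-\frac{1-\beta^2}2\big(b_T+3/\ell-\beta g\big)^2\Big)\ge\frac c\ell\exp\big(-(1-\rho^2)(\ell-\rho g\,b_T)\big).$$
The last step uses $1-\beta^2=1-\rho^2+O(1/\ell)$ and $\frac12(b_T+3/\ell-\beta g)^2=\ell-\rho g\,b_T+O(1)$. The powers of $\ell$ multiply to $\ell^{-1}\ell^{-2}\ell^{-4}\ell^{-1}=\ell^{-8}$, which gives the stated bound.

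**Prior (b).** Put $\delta_T=T^{-1/(k+2)}$, and pair each $\delta\in[\delta_T,2\delta_T]$ with $2\delta$. The two outcome mechanisms differ by at most $\delta$, and only where $|\mathbf a_t|\le2\delta$. The two laws $P,P'$ of the data therefore satisfy
$$\mathrm{KL}(P\|P')\le CT\delta^{k+2}\le C.$$
The inequality $\int\min\{dP,dP'\}\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov, 2009, Lemma 2.6) shows that their common mass is at least $c$.

The two interventional laws of $y_T$ are $\mathcal N(\rho\delta,1)$ and $\mathcal N(2\rho\delta,1)$. By (10), the risks of any forecast at $\delta$ and at $2\delta$ sum to at least $c\delta_T^2$. The prior density is at least $c/(\delta_T\ell^2)$ on $[\delta_T,4\delta_T]$. Integrating over the pairs gives $c\,\delta_T^2/\ell^2$.

**Prior (c).** Here
$$u_t=\frac{x_{t-1}-\gamma\epsilon^a_t}{\sqrt{1+\gamma^2}}\sim\mathcal N(0,1),\qquad u^*=\sqrt{1+\gamma^2}\,x_{T-1}\sim\mathcal N(0,1+\gamma^2),$$
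and $u^*$ is independent of $(u_t)_{0\le t<T}$. Moreover,
$$\mathbb P\big(u^*-b_T\in[2/\ell,3/\ell]\big)\ge c\,\ell^{-1}\,T^{-1/(1+\gamma^2)}.$$
Lemma C.2 with $\lambda=1$ completes the proof. ∎
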